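# Nearly optimal query lower bounds for randomized and quantum approximation of monotone dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framework of Alon and Halman turns a monotone dynamic program with $T$ time periods and one function per period into an FPTAS that evaluates the recursion $O(T^2\epsilon^{-1}\log U_z\log U_{\mathcal S})$ times. Here $U_z$ bounds the ratio between positive values and $U_{\mathcal S}$ bounds the number of states. We show that an algorithm that uses the recursion as a black box cannot do much better, even if it is randomized and is asked for a single value. Let $R=\epsilon^{-1}\log U_z$, let $U_z\ge4$, and let $U_{\mathcal S}$ be at least quadratic and at most exponential in $TR$. For large $T$ the bound above is then optimal up to a factor $2^{O(\sqrt{\log T})}$, and up to a constant factor if $R\ge T^\eta$ for a fixed $\eta>0$. In particular, $T^{2-o(1)}$ evaluations are needed already for $\epsilon=1/2$ and $U_z=4$. Apart from the factor $\log U_{\mathcal S}$, the same lower bounds hold for quantum algorithms. For randomized algorithms we also determine, to the same precision, the dependence on the number of functions per period. The hard recursions use only minima, maxima and multiplication by constants.

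**Keywords:** Dynamic programming, FPTAS, $K$-approximation sets and functions, query complexity.

## 1 Introduction

**Monotone dynamic programs and approximation.** Alon and Halman [AH19] give a fully polynomial time approximation scheme (FPTAS) for dynamic programs (DPs) whose functions are monotone in a scalar state and whose recursion does not amplify relative errors. Their framework is general because the recursion is implicit: the algorithm evaluates it and never looks inside. Each of the $T$ functions is rounded with relative error about $\epsilon/T$. This leaves about $T\epsilon^{-1}\log U_z$ breakpoints per function, and each breakpoint is located by binary search. The number of evaluations is therefore quadratic in $T$.

**Can randomization help?** The budget of $\epsilon/T$ per period assumes that all rounding errors add up. One may hope that random errors cancel, or that a sample of the periods suffices. For specific problems randomization has led to large savings. The framework counts knapsack solutions on $n$ items in roughly cubic time, while Feng and Jin [FJ25] do so in randomized time $\tilde O(n^{1.5}/\epsilon^2)$. Mao and Rubinstein [MR26] approximate the edit distance DP in subquadratic time by sampling its periods at many scales. We ask whether such a speedup can be built into the framework itself.

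**Our results.** Consider a DP with periods $0,\dots,T$ and $m$ functions per period, and put
$$H=\max\{T+1,m\},\qquad w=\min\{T+1,m\},\qquad R=\frac{\log U_z}{\epsilon}.$$
A *query* is one evaluation of the recursion at one state, with the earlier functions replaced by any functions the algorithm chooses. Our lower bounds assume that $H$ is sufficiently large and that
$$0<\epsilon<1,\qquad U_z\ge4,\qquad (HR)^2\le U_{\mathcal S}\le 2^{HR}.\tag{1}$$

Table 1: Number of queries needed to approximate one value within a factor $1+\epsilon$.

| Algorithms | Bound | Restrictions | Source |
|---|---|---|---|
| Deterministic | $O(w^2H^2R\log U_{\mathcal S})$ | | [AH19, Thm. 3.1] |
| Deterministic | $O(wH^2R\log U_{\mathcal S})$ | | Prop. 3.1 |
| Randomized | at least $2^{-O(\sqrt{\log H})}\,wH^2R\log U_{\mathcal S}$ | (1) | Thm. 3.2(i) |
| Randomized | $\Omega(wH^2R\log U_{\mathcal S})$ | (1), and $R\ge H^\eta$ for a fixed $\eta>0$ | Thm. 3.2(ii) |
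| Quantum | both lower bounds, without the factor $\log U_{\mathcal S}$ | the same, and $m=1$ | Thm. 3.3 |

**Our contribution.** First, the exponent of the horizon is $2$ for randomized and for quantum algorithms, even when the accuracy and the range of values are constant. Second, suppose that $m=1$ and (1) holds, and that either $\epsilon\le T^{-\eta}$ or $U_z\ge2^{T^\eta}$. Then the query bound of [AH19] is optimal for randomized algorithms up to a constant, including both of its logarithmic factors. Third, for general $m$ a factor $w$ can be saved by a routine change in the error analysis, and we show that essentially nothing more can be saved.

These statements concern algorithms for the whole framework. They are not lower bounds for the explicit applications in [AH19]. They show that a substantially faster scheme for such an application must use more than the conditions of the framework.

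**Previous lower bounds.** Halman and Nannicini [HN19] show that DPs with two-dimensional states and oracle costs admit no approximation scheme. Ronagh [Ron19] proves classical and quantum query bounds for unstructured DPs in terms of the numbers of states and actions. Sutter et al. [SNSW20] prove a quantum bound for convex DPs that is exponential in the dimension. Jukna and Seiwert [JS20] bound the size of approximating tropical circuits. None of these results addresses the accumulation of errors in a scalar monotone DP, for which we know of no published lower bound that is superlinear in $T$.

**Our approach and innovation of this paper.** We force the algorithm to discover a sequence of secrets in order. This principle is borrowed from lower bounds in convex optimization, see Nemirovski [Nem94] and, for quantum algorithms, Garg et al. [GKNS21]. In those works every secret has a direction of its own.

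Monotonicity leaves no room for this. Measured in units of $\epsilon/T$, a monotone function with constant $\epsilon$ and $U_z$ rises by only $O(T)$ units in total, so it can carry only a constant number of independent features of height $T$. Yet we need nearly $T$ secrets, each costing nearly $T$ queries, and the effect of each must grow to a height of nearly $T$.

We resolve this with two ingredients. The first is a hierarchical random process in which the secrets of different periods share their features. In many periods, some states begin to rise for good and others begin to sink for good, and their identity is decided only later, one scale at a time. The second is a recursion that checks, by comparing quantiles, whether its input knows each secret. If the input fails a check, the answer does not depend on anything that happens after that period.

**Organization of the paper.** Section 2 collects the tools we use. Section 3 states the model and the theorems, constructs the hard DPs, and proves the randomized bound. Section 4 lists open questions. The quantum bound is proved in the appendix.

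## 2 $K$-approximation functions and quantiles

**Notation.** Logarithms are to base two unless a base is shown. For $K\ge1$, a number or function $\tilde\varphi$ is a *$K$-approximation* of $\varphi\ge0$ if $\varphi\le\tilde\varphi\le K\varphi$.

**Proposition 2.1** ([HKL⁺14, Prop. 4.7], [AH19, Prop. 2.7]). *Let $\varphi\ge0$ be a monotone function on at most $U_{\mathcal S}\ge2$ points, whose positive values have ratio at most $U_z\ge2$. Let $1<K\le2$ and $1\le K'\le2$. Given an oracle for a $K'$-approximation of $\varphi$, one can deterministically construct a monotone $KK'$-approximation of $\varphi$ with $O(\log_KU_z\log U_{\mathcal S})$ oracle calls.*

Let $g$ be a function on a finite set $X$ and let $0<\rho\le1$. We write $\operatorname{low}_\rho(g,X)$ for the $\lceil\rho|X|\rceil$-th smallest value of $g$ on $X$, counted with multiplicity, and $\operatorname{high}_\rho(g,X)$ for the $\lceil\rho|X|\rceil$-th largest. Thus
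$$\operatorname{low}_\rho(g,X)\le c\iff |\{x\in X: g(x)\le c\}|\ge\rho|X|,\tag{2}$$
and symmetrically for $\operatorname{high}_\rho$. Both quantiles can be computed by a sorting network, so they are compositions of minima and maxima.

**Proposition 2.2** (Hoeffding [Hoe63]). *If $Z$ is the average of $n$ independent random variables with values in $[0,1]$, then $\Pr[Z\le\mathbb EZ-a]\le\exp(-2na^2)$ for every $a>0$.*

## 3 Model and lower bounds

The DPs of [AH19] have the form
$$z_{t,i}(x)=f_{t,i}\big(x,\{z_{r,j}\}_{r\le t,\ j\le i,\ r+j<t+i}\big),\qquad x\in\mathcal S_{t,i},\quad 0\le t\le T,\quad 1\le i\le m.\tag{3}$$
Their formulation also passes to $f_{t,i}$ some additional information determined by $x$, which we absorb into $f_{t,i}$. Each state space $\mathcal S_{t,i}$ is an ordered set of at most $U_{\mathcal S}$ elements. The functions $z_{t,i}$ are nonnegative, and the ratio between any two of their positive values is at most $U_z$.

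### 3.1 Our model

A DP is *direct* if it satisfies the following conditions of [AH19].

- *Condition 1.* Every $z_{t,i}$ is monotone.
- *Condition 3.* For every $K\ge1$, replacing the arguments $z_{r,j}$ of $f_{t,i}$ by $K$-approximations yields a $K$-approximation of $z_{t,i}$.
- *Conditions 2 and 4(i).* The quantities $\log U_z$ and $\log U_{\mathcal S}$, and the time needed to evaluate $f_{t,i}$, are polynomial in the input size.

An algorithm knows the parameters, the state spaces and the directions of monotonicity. In a *query* it names $t,i,x$ and arbitrary nonnegative functions $\tilde z_{r,j}$, and it receives only the number $f_{t,i}(x,\{\tilde z_{r,j}\})$. All other computation is free.

Let $Q$ be the least worst-case number of queries with which a randomized algorithm, on every direct DP with the given parameters, returns a $(1+\epsilon)$-approximation of $z_{T,m}$ at one given state with probability at least $2/3$. Let $Q^{\rm qu}$ be the same quantity for quantum algorithms (see Appendix A).

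We begin with the upper bound. It only uses the known fact that errors accumulate with the depth of a recursion, see, e.g., [HNRS23].

**Proposition 3.1.** *For $0<\epsilon<1$, a direct DP can be approximated deterministically within a factor $1+\epsilon$ using $O(wH^2R\log U_{\mathcal S})$ queries.*

*Proof.* Set $K=(1+\epsilon)^{1/(T+m)}$. In order of increasing $t+i$, obtain $\tilde z_{t,i}$ by applying Proposition 2.1 to the oracle $f_{t,i}(\cdot,\{\tilde z_{r,j}\})$. Every argument has $r+j\le t+i-1$. By induction and Condition 3, $\tilde z_{t,i}$ is therefore a $K^{t+i}$-approximation of $z_{t,i}$. There are $wH$ functions, and $\log_KU_z=O(HR)$. □

Our main results are the following.

**Theorem 3.2.** *Assume (1).*

*(i) There are absolute constants $c,H_0$ such that if $H\ge H_0$, then*
$$Q\ge2^{-c\sqrt{\log H}}\,wH^2R\log U_{\mathcal S}.$$

*(ii) For every $\eta>0$ there are $c_\eta>0$ and $H_\eta$ such that if $H\ge H_\eta$ and $R\ge H^\eta$, then*
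$$Q\ge c_\eta\,wH^2R\log U_{\mathcal S}.$$

**Theorem 3.3.** *Assume (1) and $m=1$. Then both parts of Theorem 3.2 hold for $Q^{\rm qu}$, with the factor $\log U_{\mathcal S}$ removed.*

In Sections 3.2–3.4 we work with the logarithms of the DP values. The construction has four positive integer parameters $k,L,P,d$, which are chosen in Section 3.5. Put
$$\tau_\ell=(2k)^\ell,\qquad \tau=\tau_L,\qquad N=6P(3k)^{L+1},\qquad n=Pk^{L+1}.$$

### 3.2 A random sequence of monotone functions

**States.** A *unit* consists of $2^d+1$ consecutive states, which we number $0,\dots,2^d$ within the unit. A *$0$-block* consists of $k$ consecutive units. For $\ell\ge1$, an *$\ell$-block* consists of $3k$ consecutive $(\ell-1)$-blocks, its *children*. The state space $\mathcal S$ consists of $P$ consecutive $L$-blocks followed by one more state $x^*$.

**Runs.** A *run* of an $\ell$-block is a random sequence of $\tau_\ell$ steps. In each step every state of the block moves up or down by one. Runs are defined recursively, using new randomness for every choice.

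A run of a $0$-block is a single step. Each unit draws a uniform *threshold* $\theta\in\{0,\dots,2^d-1\}$. Its states $x\le\theta$ move down and its other states move up.

For $\ell\ge1$, a run of an $\ell$-block has $k$ *phases* of $2\tau_{\ell-1}$ steps each. At the start of the run all children are *free*. A phase proceeds as follows.

1. In its first half, every free child performs a new run.
2. At its midpoint, an ordered pair of distinct free children is chosen uniformly. They are called the *riser* and the *sinker*, and they cease to be free. In every remaining step of the current run of the $\ell$-block, all states of the riser move up and all states of the sinker move down.
3. In its second half, every child that is still free undoes the moves of the first half in reverse order.

The $P$ blocks of level $L$ perform independent runs in steps $0,\dots,\tau-1$. The state $x^*$ rests in the steps $p<\tau/2$ and moves by $\sigma$ in every later step, where $\sigma\in\{-1,+1\}$ is an independent uniform sign. Finding $\sigma$ will be the task of the algorithm.

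**Profiles.** Let $y^0$ be the deterministic function on $\mathcal S$ that vanishes at the first state and has the following increments between consecutive states:

- $0$, if they lie in the same unit;
- $2\tau_\ell$, if they lie in different units and their smallest common block has level $\ell$;
- $2\tau$, if they have no common block.

Let $y^{p+1}$ be $y^p$ plus the moves of step $p$.

**Lemma 3.4.** *For every outcome, $y^0,\dots,y^\tau$ are nondecreasing. Moreover, $0\le y^0\le N$ and $|\mathcal S|\le2^dN$.*

*Proof.* We claim that on each block, $y^p-y^0$ is a constant plus the displacement produced by an initial part of a run of that block. This is clear at level $L$. During a run, the displacement of a free child is that of an initial part of its latest run, because its earlier runs have been undone. The displacement of any other child is that of a complete run plus a constant. The claim follows by downward induction on the level.

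Consequently $y^p-y^0$ is nondecreasing on each unit. Its values differ by at most $2\tau_\ell$ within an $\ell$-block, and by at most $2\tau$ on all of $\mathcal S$. The increments of $y^0$ compensate for these differences, so $y^p$ is nondecreasing.

Charge the increment that follows each $L$-block to that block. Each $\ell$-block then accounts for at most $3k$ increments of size $2\tau_\ell$, so
$$y^0(x^*)\le\sum_{\ell=0}^LP(3k)^{L-\ell}\cdot3k\cdot2(2k)^\ell\le N.$$
Finally, $|\mathcal S|=Pk(3k)^L(2^d+1)+1\le2^dN$. □

**Fresh steps.** Write a step as $p=\sum_{\ell=1}^Lp_\ell\tau_{\ell-1}$ with $0\le p_\ell<2k$. We call $p$ *fresh* if $p<\tau/2$ and all the digits $p_\ell$ are even. There are $\lceil k/2\rceil k^{L-1}$ fresh steps.

At a fresh step $p$ we call all $L$-blocks *active*, and recursively also all free children of active blocks. An active $\ell$-block with $\ell\ge1$ is in the first half of a phase and has completed $p_\ell/2$ phases of its run. It therefore has exactly $3k-p_\ell\ge k$ active children. The units of the active $0$-blocks are also called active. They are the units that draw a threshold in step $p$, and their number $n_p$ satisfies $n_p\ge n$. The moves of all other states in step $p$ are determined by earlier choices.

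**Tests.** A *test* is a pair $e=(p,b)$, where $p$ is fresh and $1\le b\le d$. Tests are ordered lexicographically. Their number $M$ satisfies
$$dk^L/2\le M\le dk^L.$$

For $0\le b\le d$, the *$b$-bracket* of an active unit with threshold $\theta$ is the interval $[\lambda,\lambda+2^{d-b}]$, where $\lambda$ is $\theta$ with all but its $b$ leading bits set to zero. In step $p$ the left end of the bracket moves down and its right end moves up. The center of the $(b-1)$-bracket is the right end of the $b$-bracket if bit $b$ of $\theta$ is $0$, and it is the left end otherwise.

For a test $e=(p,b)$ we define the following sets of states.

- $C_e$ consists of the centers of the $(b-1)$-brackets of the active units.
- $X^+_{e,0}$ consists of the right ends of their $b$-brackets, and $X^-_{e,0}$ of the left ends.
- For $1\le\ell\le L$, the set $X^+_{e,\ell}$ consists of the states of $X^+_{e,\ell-1}$ that lie in the riser chosen by their $\ell$-block in the phase containing step $p$. The set $X^-_{e,\ell}$ is obtained from $X^-_{e,\ell-1}$ in the same way, using the sinker.

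Each of $X^\pm_{e,\ell}$ has exactly $k$ states in every active $\ell$-block, and no others.

**Lemma 3.5.** *For $e=(p,b)$, the states of $X^+_{e,L}$ move up, and those of $X^-_{e,L}$ move down, in all of the steps $p,\dots,\tau-1$.*

*Proof.* We show by induction on $\ell$ that a state of $X^+_{e,\ell}$ moves up from step $p$ until the current run of its $\ell$-block ends. For $\ell=0$, it is the right end of a bracket. For $\ell\ge1$, it moves up until the run of its $(\ell-1)$-block ends, and at exactly that moment this block becomes the riser. The argument for $X^-_{e,\ell}$ is the same. □

### 3.3 The recursion

Let $h:\mathcal S\to\mathbb R\cup\{-\infty\}$. For $0\le\ell\le L$ put $\rho_\ell=\frac18\big(1-\frac{\ell}{L+1}\big)$. For a test $e=(p,b)$ define
$$\begin{aligned}
a^+_{e,-1}(h)=a^-_{e,-1}(h)=\mu_e(h)&=\operatorname{low}_{1/2}(h-y^p,C_e),\\
a^+_{e,\ell}(h)&=\operatorname{low}_{\rho_\ell}(h-y^p,X^+_{e,\ell}),\\
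a^-_{e,\ell}(h)&=\operatorname{high}_{\rho_\ell}(h-y^p,X^-_{e,\ell}),
\end{aligned}$$
and
$$A^+_e(h)=\max_{-1\le\ell\le L}a^+_{e,\ell}(h),\qquad A^-_e(h)=\min_{-1\le\ell\le L}a^-_{e,\ell}(h).\tag{4}$$

Algorithm 1 defines operators $F_0,\dots,F_{\tau-1}$. In line 3, test $e$ confines the answer to a window of width $A^+_e(h)-A^-_e(h)$. The window is wide enough when $h$ is the true profile. We will see that it almost always shrinks to a point when $h$ was chosen with little knowledge of the bits of $e$.

**Algorithm 1** Evaluating $F_s(h)(x)$

1. $v\leftarrow y^{s+1}(x)+h(x^*)-y^s(x^*)$
2. **for** all tests $e=(p,b)$ with $p\le s$, in decreasing order, **do**
3. $\qquad v\leftarrow\min\big\{y^{p+1}(x)+A^+_e(h),\ \max\{y^{p+1}(x)+A^-_e(h),\,v\}\big\}$
4. **return** $v$

**Lemma 3.6.** *For every outcome and every $s$ the following hold.*

*(i) If $h\le h'$ then $F_s(h)\le F_s(h')$. Also, $F_s(h+c)=F_s(h)+c$ for every constant $c$.*

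*(ii) $F_s(h)$ is nondecreasing for every $h$.*

*(iii) $F_s(y^s)=y^{s+1}$.*

*Proof.* The value $F_s(h)(x)$ is obtained by minima and maxima from terms of the form $h(x')+\text{const}$. This gives (i). Part (ii) follows from Lemma 3.4, because minima and maxima of nondecreasing functions are nondecreasing.

For (iii), line 1 sets $v=y^{s+1}(x)$. Let $e=(p,b)$ with $p\le s$. By Lemma 3.5, $y^s-y^p$ equals $\pm(s-p)$ on $X^\pm_{e,L}$. Hence $A^+_e(y^s)\ge s-p$ and $A^-_e(y^s)\le-(s-p)$. Since $|y^{s+1}(x)-y^{p+1}(x)|\le s-p$, line 3 leaves $v$ unchanged. □

### 3.4 What an evaluation reveals

We group the random choices into *draws* and order the draws by time. The thresholds of one step form $d$ consecutive draws: all their first bits, then all their second bits, and so on. The riser–sinker pairs chosen at one moment form one draw. The sign $\sigma$ is the last draw. We identify the test $e=(p,b)$ with the draw of the $b$-th bits in step $p$. The draws before $e$ determine $y^0,\dots,y^p$ and $C_e$.

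Let $D(e,0)=e$. For $\ell\ge1$, let $D(e,\ell)$ be the draw in which the active $\ell$-blocks choose their pairs in the phase containing step $p$. Then
$$D(e,0)<D(e,1)<\dots<D(e,L),$$
because a block chooses its pair only after its children have completed their runs. The functionals $a^\pm_{e,\ell}$ are determined by the draws up to $D(e,\ell)$, and $a^\pm_{e,\ell-1}$ by the draws strictly before it.

Fix a test $e$. A pair $(e',\ell)$ with $e'\le e$ and $0\le\ell\le L$ is *pending* if $D(e',\ell)\ge e$. The only pending pair with $\ell=0$ is $(e,0)$. We call $h$ *lucky at $e$* if some pending pair satisfies
$$a^+_{e',\ell}(h)>a^+_{e',\ell-1}(h)\qquad\text{or}\qquad a^-_{e',\ell}(h)<a^-_{e',\ell-1}(h).\tag{5}$$
The *truncated operator* $F^e_s$ is obtained from Algorithm 1 by deleting all tests after $e$, and deleting from (4) the terms of all pending pairs.

**Lemma 3.7.** *Let $e=(p,b)$.*

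*(i) If $h$ is not lucky at $e$, then $F_s(h)=F^e_s(h)$ for all $s$.*

*(ii) $F^e_s(h)(x)$ is determined by $(s,x,h)$, the draws before $e$, and the move of $x$ in step $p$.*

*Proof.* (i) For each $e'\le e$ the pending levels form a final segment of $0,\dots,L$. As (5) fails at all of them, deleting their terms does not change $A^\pm_{e'}(h)$. For $e'=e$ all these levels are pending, so $A^+_e(h)=A^-_e(h)=\mu_e(h)$. If $s<p$, no test after $e$ is executed. If $s\ge p$, test $e$ sets $v=y^{p+1}(x)+\mu_e(h)$ whatever the previous value of $v$ was. In both cases the tests after $e$ have no effect.

(ii) The retained terms of (4) are determined by the draws before $e$. If $s<p$, only the profiles $y^0,\dots,y^p$ occur in the computation. If $s\ge p$, the truncated test $e$ overwrites the value of line 1, and the only additional quantity used is $y^{p+1}(x)$. □

We next show that a fixed function is rarely lucky. Put
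$$\delta=\exp\Big(-\frac{P}{32(L+1)^2}\Big).$$
Since $n_p\ge P$ and $L\ge1$, we have $\exp(-n_p/96)\le\delta$.

**Lemma 3.8.** *Fix $e=(p,b)$, the draws before $e$, and a function $h$.*

*(i) Suppose that the $b$-th bits of at most $n_p/8$ active units are prescribed, and that the other $b$-th bits are independent and uniform. Then (5) holds for $(e,0)$ with probability at most $2\exp(-n_p/48)$.*

*(ii) Fix in addition all thresholds of step $p$. Then (5) holds for some pending pair with $\ell\ge1$ with probability at most $2ML\delta$.*

*Proof.* We treat the first inequality in (5). The second is symmetric, since $h-y^p$ is at most $\mu_e(h)$ on at least half of $C_e$, and at least $\mu_e(h)$ on at least half of $C_e$.

(i) There are $n'\ge3n_p/8$ active units whose bit is not prescribed and whose center satisfies $h-y^p\le\mu_e(h)$. Each such center belongs to $X^+_{e,0}$ independently with probability $1/2$. By (2), the inequality $a^+_{e,0}(h)>\mu_e(h)$ requires that fewer than $n_p/8\le n'/3$ of them do. By Proposition 2.2 this has probability at most $\exp(-n'/18)\le\exp(-n_p/48)$.

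(ii) Let $(e',\ell)$ be pending, with $e'=(p',b')$ and $\ell\ge1$. The draw $D(e',\ell)$ comes after all thresholds of step $p$. Condition on all draws before it. Call a state *good* if $h-y^{p'}\le a^+_{e',\ell-1}(h)$ there. By (2), at least a fraction $\rho_{\ell-1}$ of $X^+_{e',\ell-1}$ is good.

For each $\ell$-block $Y$ that is active at step $p'$, let $Z_Y$ be the fraction of good states among the $k$ states of $X^+_{e',\ell}\cap Y$. These variables are independent, and there are at least $P$ of them. All the blocks $Y$ have equally many active children, and the riser is uniform among these children. Hence the average of the $Z_Y$ has expectation at least $\rho_{\ell-1}$.

By (2), the first inequality in (5) requires this average to be less than $\rho_\ell=\rho_{\ell-1}-\frac1{8(L+1)}$. By Proposition 2.2 this has probability at most $\delta$. A union bound over both inequalities and at most $ML$ pairs completes the proof. □

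**Proposition 3.9.** *Suppose that*
$$M^3n^2(L+1)\,\delta\le1\qquad\text{and}\qquad n\ge1000.\tag{6}$$
*A randomized algorithm that requests at most $Mn/400$ values $F_s(h)(x)$ finds $\sigma$ with probability less than $0.6$.*

*Proof.* By fixing its coins we may assume that the algorithm is deterministic. Let it make at most $q\le Mn/400$ requests. We run it against a simulator that exposes the random choices gradually.

The simulator keeps a current test $e=(p,b)$, initially the first one. It has exposed all draws before $e$, a prefix of each threshold of step $p$, and nothing else. It handles a request $(s,x,h)$ as follows.

1. If $x$ lies in a unit that is active at step $p$, expose further bits of that unit's threshold, one at a time, as long as $x$ is an interior point of the bracket given by the exposed prefix. Call these bits *paid*.
2. The move of $x$ in step $p$ is now known. Return $F^e_s(h)(x)$, which is possible by Lemma 3.7(ii).
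3. While more than $n_p/8$ of the bits of the current test $(p,b)$ are exposed, pass to the next test and expose all draws before it. If there is no next test, abort with output $+1$.

The simulator never looks at $\sigma$, so the simulated output is correct with probability $1/2$. Every decision to expose a value depends only on values already exposed. Hence, given the history, the unexposed bits of step $p$ are independent and uniform, and the later draws follow their defining rules.

We first bound the probability of aborting. An interior point of a bracket is interior to at most one of its two halves. So after each paid bit, step 1 continues with probability at most $1/2$, and the expected total number of paid bits is at most $2q$. All exposed bits of the current test are paid, so leaving a test requires more than $n/8$ paid bits belonging to that test. Aborting therefore requires more than $Mn/8$ paid bits. By Markov's inequality its probability is at most $16q/(Mn)\le0.04$.

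We next bound the probability of a lucky request. When a request is made, $h$ is determined by the history, and at most $n_p/8$ bits of the current test are exposed. By Lemma 3.8, $h$ is lucky at the current test with conditional probability at most $2M(L+1)\delta$. By (6), some request is lucky with probability at most $2qM(L+1)\delta\le0.005$.

If the simulator does not abort and no request is lucky, then the simulated and the real executions coincide, by Lemma 3.7(i). The real success probability is thus at most $0.545$. □

### 3.5 Proof of Theorem 3.2

Suppose for the moment that the parameters satisfy (6) and
$$\tau\le H/16,\qquad N\le HR/16,\qquad 2^dN\le U_{\mathcal S}.\tag{7}$$
We will show that
$$Q\ge wMn/4000,\tag{8}$$
and then choose the parameters.

**The DP.** Let $J=\lfloor(H-2)/(\tau+1)\rfloor$ and $\gamma=1+\epsilon/(J\tau)$. From $2\le\tau\le H/16$ we get $J\tau\ge\frac23(H-2)-\tau\ge H/2$, and hence $J\ge8$. Define the deterministic operator
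$$G(h)(x)=y^0(x)+h(x^*)-y^0(x^*).$$

A *chain* is a sequence of $H$ functions $g_0,\dots,g_{H-1}$ with $g_0=y^0$, in which each function is obtained from the previous one by one operator. The operators are $J$ repetitions of the list $F_0,\dots,F_{\tau-1},G$, followed by copies of $G$. All repetitions use the same random choices. By Lemma 3.6, each repetition turns $y^0+c$ into $y^0+c+\sigma\tau/2$. Therefore
$$g_{H-2}=y^0+J\sigma\tau/2.$$
The DP functions of the chain are $\gamma^{g_0},\dots,\gamma^{g_{H-1}}$. An operator $\Phi$ becomes the recursion
$$f(x,\tilde z)=\gamma^{\Phi(\log_\gamma\tilde z)(x)},\qquad\text{where }\log_\gamma0=-\infty.$$

Take $w$ independent chains, with signs $\sigma_1,\dots,\sigma_w$. If $T+1\ge m$, place each of them along the index $t$, with $i$ fixed. Otherwise place each along $i$, with $t$ fixed. Finally, redefine $z_{T,m}$ as the pointwise maximum of the next-to-last functions of all the chains. All these dependencies are allowed in (3), and
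$$z_{T,m}(x^*)=\gamma^{\,y^0(x^*)+(J\tau/2)\max_j\sigma_j}.$$
The two possible values have ratio $\gamma^{J\tau}>1+\epsilon$. A $(1+\epsilon)$-approximation therefore reveals $\max_j\sigma_j$.

**The DP is direct.** Condition 1 follows from Lemma 3.4. By Lemma 3.6(i), which also holds for $G$, every recursion that uses earlier functions is order-preserving and positively homogeneous in them. This gives Condition 3.

Given the list of random choices, each recursion is evaluated by polynomially many minima, maxima and multiplications by integer powers of $\gamma$. So Conditions 2 and 4(i) hold for the explicit description of the DP. Only four rules of the calculus in [AH19, Prop. 2.2] are involved: linearity, composition, maximization and minimization.

The state space has at most $U_{\mathcal S}$ elements, by Lemma 3.4 and (7). All exponents lie between $-(J+1)\tau/2$ and $N+(J+1)\tau/2$. Using $\epsilon<1\le\frac12\log U_z$, we see that the logarithm of the ratio between any two values is at most
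$$\frac{\epsilon}{\ln2}\cdot\frac{N+(J+1)\tau}{J\tau}\le\frac{\epsilon}{\ln 2}\Big(\frac R8+\frac98\Big)\le\frac{11}{16\ln2}\log U_z<\log U_z.$$

**From one chain to $w$ chains.** We use a standard embedding argument, cf. [JKS10]. Suppose that an algorithm approximates the DP with at most $wMn/4000$ queries. Given access to one random family $F_0,\dots,F_{\tau-1}$ with sign $\sigma$, use it as chain $j$ for a uniformly random $j$. Generate the other chains independently, with sign $-1$. Run the algorithm and output the value of the maximal sign that it reveals. If it attempts more than $Mn/400$ queries to chain $j$, stop and output $+1$.

If $\sigma=+1$, the error probability is at most $1/3$. If $\sigma=-1$, the resulting DP is independent of $j$. The expected number of queries to chain $j$ is then at most $Mn/4000$, so we stop with probability at most $1/10$. Altogether we find $\sigma$ with probability at least $\frac23-\frac1{20}>0.6$. This contradicts Proposition 3.9 and proves (8).

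**Choice of parameters.** Let $\Lambda=HR\ge H$. Take $L=\lceil\sqrt{\log H}\rceil$ for part (i), and $L=\lceil2/\eta\rceil$ for part (ii). Put
$$\kappa=\min\Big\{\Big(\frac H{16}\Big)^{1/L},\Big(\frac{\Lambda}{\log^4\Lambda}\Big)^{1/(L+1)}\Big\},$$
$$k=\Big\lfloor\frac\kappa3\Big\rfloor,\qquad P=\Big\lfloor\frac{\Lambda}{96(3k)^{L+1}}\Big\rfloor,\qquad d=\Big\lfloor\frac{\log U_{\mathcal S}}2\Big\rfloor.$$
For sufficiently large $H$ we have $\kappa\ge3$, hence $k\ge\kappa/6$. We also have $L+1\le2\sqrt{\log\Lambda}$ and $P\ge\lfloor(\log^4\Lambda)/96\rfloor\ge1000$.

The first two inequalities in (7) follow from the definitions of $k$ and $P$. The third follows from $N\le\Lambda\le\sqrt{U_{\mathcal S}}$. By (1) we have $d\le\Lambda$, so $M\le\Lambda^2$. Moreover $P\le n\le\Lambda$, while $\delta\le\exp(-\Omega(\log^3\Lambda))$. Thus (6) holds for sufficiently large $H$.

Since $n=Pk^{L+1}\ge\Lambda/(576\cdot3^L)$ and $M\ge d(\kappa/6)^L/2$, we obtain
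$$Mn\ \ge\ \frac{d\,HR}{1152\cdot18^L}\,\min\Big\{\frac H{16},\ \Big(\frac{\Lambda}{\log^4\Lambda}\Big)^{L/(L+1)}\Big\}.\tag{9}$$

In part (i), the second term of the minimum is at least $(H/\log^4H)^{L/(L+1)}\ge H\,2^{-O(\sqrt{\log H})}$, and $18^L=2^{O(\sqrt{\log H})}$.

In part (ii), for large $H$ we have $\Lambda/\log^4\Lambda\ge H^{1+\eta/2}\ge H^{(L+1)/L}$. So the minimum equals $H/16$, and $18^L$ depends only on $\eta$.

As $d\ge\frac14\log U_{\mathcal S}$, both parts follow from (8) and (9). □

**Remark 1.** An exact evaluation of $f_{t,i}$ is a valid auxiliary FPTAS in the sense of Condition 4(ii) of [AH19]. Theorem 3.2 therefore also bounds the number of calls to the auxiliary FPTAS for their *indirect* DPs.

## 4 Concluding remarks and future research

In the parameter range (1), no randomized black-box algorithm improves on the framework of [AH19] by more than a factor $\min\{T+1,m\}\cdot H^{o(1)}$. Three questions remain.

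The first is whether the loss of $2^{O(\sqrt{\log H})}$ at constant $R$ is real. In our construction it comes from balancing a constant loss per level against the branching factor $k$. The second is whether quantum algorithms also need the factor $\log U_{\mathcal S}$.

The third concerns restricted recursions. Ours read many values of the previous function and use both minima and maxima. Our proof does not cover recursions that read a bounded number of values, or Bellman equations that use only minimization and expectation. Determining the randomized complexity of these two classes at constant accuracy would show which additional conditions allow a faster framework.

## References

[AH19] T. Alon and N. Halman. Automatic generation of FPTASes for stochastic monotone dynamic programs made easier. Manuscript, December 19, 2019.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5):1510–1523, 1997.

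[BBC⁺01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4):778–797, 2001.

[FGGS99] E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Physical Review A*, 60:4331–4333, 1999.

[FJ25] W. Feng and C. Jin. Approximately counting knapsack solutions in subquadratic time. In *Proceedings of SODA*, 2025.

[GKNS21] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. In *Proceedings of ITCS*, 2021.

[HKL⁺14] N. Halman, D. Klabjan, C.L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4):1725–1796, 2014.

[HN19] N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29(2):1131–1163, 2019.

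[HNRS23] M. Henzinger, S. Neumann, H. Räcke, and S. Schmid. Dynamic maintenance of monotone dynamic programs and applications. arXiv:2301.01744, 2023.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[JKS10] R. Jain, H. Klauck, and M. Santha. Optimal direct sum results for deterministic and randomized decision tree complexity. *Information Processing Letters*, 110(20):893–897, 2010.

[JS20] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing*, 49(1):170–205, 2020.

[MR26] X. Mao and A. Rubinstein. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702, 2026.

[Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

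[Ron19] P. Ronagh. The problem of dynamic programming on a quantum computer. arXiv:1906.02229, 2019.

[SNSW20] D. Sutter, G. Nannicini, T. Sutter, and S. Woerner. Quantum speedups for convex dynamic programming. arXiv:2011.11654, 2020.

## APPENDIX

## A Proof of Theorem 3.3

A quantum algorithm has a query register that ranges over an arbitrarily large finite set of queries of its choice. The oracle adds an encoding of the exact answer, bitwise modulo two, to an answer register. Our family of DPs is finite, so a finite answer register suffices. As usual, all measurements are deferred to the end.

The proof combines the hybrid argument of [BBBV97] with the polynomial method [BBC⁺01] and a counting bound in the spirit of [FGGS99].

We use the DP and the parameters of Section 3.5 with $w=1$, except that we take $d=1$. Conditions (6) and (7) and the bound (9) remain valid. Let $r=\lfloor n/1000\rfloor\ge n/2000$. It suffices to show that $q=Mr$ queries cannot find $\sigma$ with probability $2/3$.

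**The ideal computation.** Let $O$ be the real oracle. Let $O^e$ be the oracle in which every $F_s$ is replaced by $F^e_s$. The remaining recursions are deterministic and are left unchanged. Split the queries into $M$ consecutive batches of size $r$, one for each test in order, and let $e(j)$ be the test of query $j$. The *ideal computation* answers query $j$ with $O^{e(j)}$. By Lemma 3.7(ii), its final state does not depend on $\sigma$.

Let $\psi_j$ be the ideal state just before query $j$. Let $\Pi_j$ project onto the basis states that query some $F_s$ with a function $h$ that is lucky at $e(j)$. Replace the ideal oracles by $O$ one at a time, from the last to the first. By Lemma 3.7(i), the distance $\Delta$ between the real and the ideal final states satisfies
$$\Delta\le\sum_{j=1}^q\|(O-O^{e(j)})\psi_j\|\le2\sum_{j=1}^q\|\Pi_j\psi_j\|.\tag{10}$$

**The weight of lucky queries.** Fix $j$, let $e=e(j)=(p,1)$, and condition on the draws before $e$. This fixes the oracles of all earlier batches. Let $\xi\in\{0,1\}^{n_p}$ be the vector of thresholds of step $p$. By Lemma 3.7(ii), each matrix entry of $O^e$ depends on at most one coordinate of $\xi$ and on no later draw. Hence the amplitude $\alpha_u$ of each basis state $u$ in $\psi_j$ is a multilinear polynomial in $\xi$ of degree at most $r$.

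The Fourier expansion of such a polynomial has at most
$$V=\sum_{i\le r}\binom{n_p}{i}\le\exp\Big(\frac{1+\ln1000}{1000}\,n_p\Big)\le\exp(n_p/100)$$
terms. By the Cauchy–Schwarz inequality and Parseval's identity, $|\alpha_u(\xi)|^2\le V\,\mathbb E|\alpha_u|^2$ for every $\xi$.

By Lemma 3.8(i), the function queried by a fixed basis state satisfies (5) for the pair $(e,0)$ with probability at most $2\exp(-n_p/48)$. The expected total squared amplitude of the basis states for which this happens is therefore at most
$$2\exp(-n_p/48)\,V\sum_u\mathbb E|\alpha_u|^2\le2\exp(-n_p/96)\le2\delta.$$

For the other pending pairs, condition also on $\xi$. Then $\psi_j$ is fixed, and by Lemma 3.8(ii) these pairs contribute at most $2ML\delta$ in expectation. Altogether,
$$\mathbb E\|\Pi_j\psi_j\|^2\le2M(L+1)\delta.$$

**Conclusion.** By (10), Jensen's inequality, the bound $q\le Mn/1000$, and (6),
$$\mathbb E\Delta\le2q\sqrt{2M(L+1)\delta}\le\frac{2\sqrt2}{1000}<0.01.$$
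The ideal computation finds $\sigma$ with probability $1/2$, and the success probabilities of the two computations differ by at most $\mathbb E\Delta$. So the real success probability is below $2/3$. Hence $Q^{\rm qu}\ge Mr\ge Mn/2000$, and the theorem follows from (9) with $d=1$, as in Section 3.5. □
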